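# A Gap Theorem for Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning problem is given by a family $F$ of non-negative loss functions. An *$\alpha$-coreset* of $n$ items is a weighted subset that preserves the total loss of every $f\in F$ up to a factor $\alpha$. We determine which families have small coresets. Every $F$ has a threshold $\alpha^*\in[1,\infty]$, given by an explicit combinatorial formula. For $\alpha>\alpha^*$, every input has a coreset of $O(\log n)$ items. For $\alpha<\alpha^*$, some inputs require $\Omega(n)$ items. We assume nothing about the loss, and one construction attains the logarithmic bound in all cases. A second threshold decides when the size is independent of $n$.

It follows that if $2$-clustering under a loss has $(1\pm\varepsilon)$-coresets of size $o(n)$ for every $\varepsilon$, then $k$-clustering has such coresets of size $O(\log n)$ for every $k$. For arbitrary data structures, the threshold is exactly $\sqrt{\alpha^*}$. For a semialgebraic loss, either some inputs cannot lose a single item, or both a logarithmic coreset and a $(1+\varepsilon)$-approximate minimizer can be computed deterministically in $O(n)$ time.

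## 1 Introduction

Many tasks in machine learning minimize a sum of losses. The input is a multiset $P$ of $n$ items from a ground set $X$. Each candidate model defines a function $f:X\to[0,\infty)$, and its cost is
$$f(P)=\sum_{p\in P}f(p).$$
We denote the family of these functions by $F$. In $k$-means, for instance, $X=\mathbb R^d$, and $F$ contains the function $f(p)=\min_{c\in C}\|p-c\|^2$ for each set $C$ of $k$ centers.

**Coresets.** For $\alpha\ge1$, an *$\alpha$-coreset* of $P$ is a subset $S\subseteq P$ with weights $v:S\to[0,\infty)$ such that
$$f(P)\le\sum_{p\in S}v(p)f(p)\le\alpha f(P)\qquad\text{for every }f\in F.\tag{1}$$
Up to rescaling the weights, the usual $1\pm\varepsilon$ guarantee is the case $\alpha=(1+\varepsilon)/(1-\varepsilon)$. Let $\mathrm{size}_F(n,\alpha)$ be the least number of coreset items that suffices for all inputs of at most $n$ items.

**Example.** For $k$-means this number is independent of $n$ (Langberg & Schulman, 2010). If the items are lines, or sets of boundedly many points, it is polylogarithmic (Marom & Feldman, 2019; Jubran et al., 2020). If the centers are two planes in $\mathbb R^3$, there are inputs that cannot be reduced (Har-Peled, 2004). Each of these results has its own geometric proof. None explains what separates the cases, or whether some other loss needs about $\sqrt n$ items.

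### 1.1 Applications

Since $F$ is arbitrary, our results apply to the following settings, among others.

**Clustering.** The loss of an item is the minimum of $k$ losses, one for each center. A center may be a point, a subspace, a regression model or a distribution.

**Structured items.** An item may be a point cloud or a sequence, compared to a center by a non-metric measure such as Chamfer distance or dynamic time warping.

**Supervised learning.** An item is a labeled example, and $F$ is the loss class of the hypotheses.

### 1.2 Why is it Hard?

**Errors multiply.** Suppose that every large input can be halved at distortion $\alpha$. Repeated halving gives a small set, but its distortion is $\alpha^{\Theta(\log n)}$. The same difficulty arises if we repeatedly delete an item whose loss is always at most $K$ times the largest loss of the others.

**Sensitivity is not a lower bound.** The *sensitivity* of $p\in P$ is the supremum of $f(p)/f(P)$ over $f\in F$ with $f(P)>0$. Standard upper bounds grow with the sum of the sensitivities. But let $f_i$ equal $1$ on $p_0$ and $p_i$ and $0$ elsewhere, for $i=1,\dots,n$. The total sensitivity exceeds $n/2$, although $p_0$ with weight $2$ is an exact coreset.

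**Finite VC-dimension is not necessary.** Tiny relative perturbations of the losses hardly affect (1), but they can make the VC-dimension of the level sets infinite.

### 1.3 General Coresets

Langberg & Schulman (2010) and Feldman & Langberg (2011) showed that small total sensitivity and small dimension together suffice for small coresets. Varadarajan & Xiao (2012) bounded the total sensitivity by $O(\log n)$ when the *maximum* loss has constant-size coresets on all inputs. These conditions are only sufficient. Impossibility has been proved for individual problems, such as logistic regression (Munteanu et al., 2018).

For $\{0,1\}$-valued losses the answer is known. Brakensiek & Guruswami (2025) showed that the size is governed, up to polylogarithmic factors, by *non-redundancy*, the order of the largest identity submatrix. Lovett et al. (2026) improved the dependence on $n$. In that setting deleting a redundant item preserves the maximum loss exactly, which fails for real-valued losses.

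The survey of Feldman (2020) lists as two drawbacks of coresets that they may not exist, and that no single technique is expected to cover all problems. This leaves the question: **"which loss functions have small coresets, and can one construction handle all of them?"**

### 1.4 Main Contributions

We answer this question with respect to the dependence on $n$. Unless they are displayed, constants may depend on $F$ and $\alpha$. We provide:

**(i):** A formula for a threshold $\alpha^*(F)$ above which the coreset size is $O(\log n)$ and below which it is $\Theta(n)$. A second threshold separates bounded from unbounded size; see Theorem 4.3.

**(ii):** A proof that the worst-case total sensitivity of every loss is either $O(\log n)$ or exactly $n$; see Corollary 4.5.

**(iii):** Deterministic linear-time coresets and approximation schemes for every semialgebraic loss that has non-trivial coresets; see Theorem 4.6.

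**(iv):** A reduction from $k$ centers to two centers, for every loss; see Theorem 5.1.

**(v):** The exact threshold for arbitrary data structures; see Theorem 5.2.

**(vi):** Examples showing that $\log n$ cannot be improved, and that at the threshold itself the size can be $\Theta(\sqrt n)$; see Section 6.

### 1.5 Novelty

**Layers without geometry.** Feldman & Schulman (2012) and Jubran et al. (2020) bound sensitivities by repeatedly peeling off a constant fraction of the input. They find each layer using robust medians and the triangle inequality. We show that such layers exist whenever the loss has any non-trivial coreset. The proof counts edges in a graph and never composes two approximate dominations. A similar passage from one redundant item to many underlies the inference dimension of Kane et al. (2017).

**One bound for all layers.** Replacing every loss by the maximum over its layer increases the *total* cost by only a constant factor. Hence a constant-size uniform sample from each layer suffices. Sampling uniformly within groups goes back to Chen (2009).

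## 2 Definitions

Throughout, $F$ is non-empty, $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. We identify a multiset with the uniform distribution on it.

**Definition 2.1 (Separation).** Let $b\ge1$ and $A\subseteq Z\subseteq X$, with $Z$ finite. We say that $A$ is *$b$-separated in $Z$* if there are $f\in F$ and $r>0$ such that $f>br$ on $A$ and $f\le r$ on $Z\setminus A$.

The set $Z$ is a *$b$-star* if all its singletons are $b$-separated. It is *$b$-shattered* if all its subsets are. We denote the suprema of the sizes of such sets by $\mathrm{star}_F(b)$ and $\dim_F(b)$, respectively.

Both properties pass to subsets. Both quantities are non-increasing in $b$, and $\dim_F(b)\le\mathrm{star}_F(b)$. The first is a multiplicative version of non-redundancy and of the star number (Hanneke & Yang, 2015). The second is a multiplicative version of the $V_\gamma$-dimension (Alon et al., 1997).

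**Definition 2.2 (Threshold).** Let $\beta(F)=\inf\{b\ge1:\dim_F(b)<\infty\}$, and
$$\alpha^*(F)=\begin{cases}\beta(F)^2&\text{if }\mathrm{star}_F(K)<\infty\text{ for some }K\ge1,\\ \infty&\text{otherwise.}\end{cases}$$

**Definition 2.3 (Weighted family).** The family $F^w$ on $X\times(0,\infty)$ consists of the functions $(x,w)\mapsto wf(x)$ for $f\in F$. Clearly $\alpha^*(F^w)\ge\alpha^*(F)$.

## 3 Samples at a Given Scale

We use a relaxation of $\eta$-approximations that ignores the values between $r$ and $br$.

**Definition 3.1.** Let $\mu$ be a finitely supported distribution on $X$. A multiset $S$ from its support is a *$(b,\eta)$-sample* of $\mu$ if for all $f\in F$ and $r>0$,
$$\Pr_\mu[f>br]\le\Pr_S[f>r]+\eta\qquad\text{and}\qquad\Pr_S[f>br]\le\Pr_\mu[f>r]+\eta .$$

The next lemma is the disambiguation theorem of Alon et al. (2021), in our notation.

**Lemma 3.2.** Let $\dim_F(b)\le D$, and let $Z\subseteq X$ have at most $N$ items. There is a family $\mathcal H$ of at most $2^{D\log^2(N+1)}$ subsets of $Z$ such that, for all $f\in F$ and $r>0$, some $H\in\mathcal H$ satisfies
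$$Z\cap\{f>br\}\subseteq H\subseteq\{f>r\}.$$

**Lemma 3.3.** Let $\dim_F(b)\le D$, where $D\ge1$, and let $\eta\in(0,1)$. Every finitely supported $\mu$ has a $(b,\eta)$-sample of size $O(D\eta^{-2}\log^2(2D/\eta))$. If $S$ is any $(b,\eta)$-sample and $f\in F$ is at most $M$ on the support of $\mu$, then
$$\mathbb E_\mu f\le b\,\mathbb E_Sf+\eta M\qquad\text{and}\qquad\mathbb E_Sf\le b\,\mathbb E_\mu f+\eta M.\tag{2}$$

For additive error, the exact scale of uniform convergence was determined by Aiyer et al. (2026). Lemma 3.3 is a multiplicative statement of the same kind, and we use it only as a tool. Both lemmas are proved in Appendix A for completeness.

## 4 Coresets for Every Loss

This section presents the construction and the main theorems. Their proofs are in Appendices B and C.

### 4.1 Algorithms

Both algorithms receive numbers $K,s\ge1$ such that $\mathrm{star}_F(K)\le s$.

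**Overview of Algorithm 1.** An item is safe to subsample if, under every model, a constant fraction of the remaining items has a comparable or larger loss. The algorithm removes all such items as one layer and repeats. Line 3 serves only to speed up the test; the choice $Y=R$ is always valid.

> **Algorithm 1:** $\mathrm{Layers}(P,K,s)$
>
> 1. Set $R:=P$ and $\gamma:=1/(12s)$.
> 2. While $R\neq\emptyset$, repeat Lines 3–5.
> 3. Let $Y$ be a $(1,\gamma)$-sample of $R$.
> 4. Let $L$ consist of all $p\in R$ such that $\Pr_{q\in Y}[Kf(q)\ge f(p)]\ge2\gamma$ for every $f\in F$.
> 5. Output the layer $L$ and set $R:=R\setminus L$.

**Overview of Algorithm 2.** Each layer is replaced by a sample whose size does not depend on $n$. The sample inherits the total weight of its layer.

> **Algorithm 2:** $\mathrm{Coreset}(P,K,s,b,\varepsilon)$
>
> 1. Set $(L_1,\dots,L_J):=\mathrm{Layers}(P,K,s)$ and $\eta:=\varepsilon/(24sK)$.
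> 2. For each $i\in[J]$, take a $(b,\eta)$-sample $S_i$ of $L_i$ as in Lemma 3.3.
> 3. Give each element of $S_i$ the weight $|L_i|/|S_i|$.
> 4. Return the union $(S,v)$, adding the weights of repeated elements.

### 4.2 Main Theorems

The key property of the layers is that the constant in (3) does not grow with their number.

**Lemma 4.1.** Each iteration of Algorithm 1 removes at least half of $R$, so $J\le1+\log n$. For every $f\in F$,
$$\sum_{i=1}^J|L_i|\max_{p\in L_i}f(p)\le24sK\,f(P).\tag{3}$$

**Theorem 4.2.** Let $\mathrm{star}_F(K)\le s$ and $\dim_F(b)\le D$, where $s,D\ge1$, and let $\varepsilon\in(0,1)$. The output of Algorithm 2 satisfies
$$\frac{1-\varepsilon}{b}f(P)\le\sum_{p\in S}v(p)f(p)\le(1+\varepsilon)b\,f(P)\qquad\text{for every }f\in F.$$
Its size is $O\big(D(sK/\varepsilon)^2\log^2(2DsK/\varepsilon)\cdot\log(2n)\big)$, with an absolute constant.

Our main result says that this construction succeeds whenever sublinear coresets exist, apart from one value of $\alpha$.

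**Theorem 4.3 (Gap theorem).** Let $F$ be any family of non-negative functions, and let $\alpha\ge1$.

1. If $\alpha<\alpha^*(F)$, then $\mathrm{size}_F(n,\alpha)=\Theta(n)$. If $\alpha^*(F)=\infty$, then $\mathrm{size}_F(n,\alpha)=n$ for all $n$.
2. If $\alpha>\alpha^*(F)$, then $\mathrm{size}_F(n,\alpha)=O(\log n)$.
3. The function $n\mapsto\mathrm{size}_F(n,\alpha)$ is bounded if $\alpha>\alpha^*(F^w)$, and unbounded if $\alpha<\alpha^*(F^w)$.

In particular, the following three statements are equivalent:

- For every $\varepsilon$, there are $(1\pm\varepsilon)$-coresets of size $o(n)$.
- For every $\varepsilon$, there are $(1\pm\varepsilon)$-coresets of size $O(\log n)$.
- $\mathrm{star}_F(K)<\infty$ for some $K$, and $\dim_F(b)<\infty$ for all $b>1$.

There is also a non-asymptotic form, in which compression at a single input size implies compression at all sizes.

**Corollary 4.4.** Let $\varepsilon\in(0,1)$, and suppose that $\mathrm{size}_F(N,\alpha)<\varepsilon N/(4\alpha)$ for one integer $N$. Then for every $n$, with an absolute constant in the exponent,
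$$\mathrm{size}_F\Big(n,\ \alpha\tfrac{(1+\varepsilon)^2}{1-\varepsilon}\Big)\le(2\alpha N/\varepsilon)^{O(1)}\log(2n).$$

**Corollary 4.5.** The supremum of the total sensitivity over inputs of $n$ items is $O(\log n)$ if $\alpha^*(F)<\infty$, and equals $n$ otherwise.

### 4.3 Linear Time Approximation Scheme

A loss $\ell:X\times\Theta\to[0,\infty)$, with $X\subseteq\mathbb R^d$ and $\Theta\subseteq\mathbb R^{d'}$, is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. We regard $\ell$ as fixed and count arithmetic operations and comparisons on real numbers. Output coordinates may be algebraic over the input.

**Theorem 4.6.** Let $\ell$ be semialgebraic and $F=\{\ell(\cdot,\theta):\theta\in\Theta\}$. Exactly one of the following holds.

1. $\mathrm{size}_F(n,\alpha)=n$ for all $n$ and $\alpha$.
2. For every $\varepsilon\in(0,1/2)$, a $(1\pm\varepsilon)$-coreset of size $O(\varepsilon^{-2}\log(1/\varepsilon)\log n)$ can be computed deterministically in $n\cdot\varepsilon^{-O(1)}$ time.

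**Corollary 4.7.** In the second case, fix $\varepsilon>0$. For every input on which $\sum_{p\in P}\ell(p,\theta)$ attains its minimum, a $(1+\varepsilon)$-approximate minimizer can be computed deterministically in $O(n)$ time.

## 5 Clustering and Sketches

**Two centers suffice.** Let $F_{k,m}$ be the family on $X^m$ of all functions
$$(p^1,\dots,p^m)\mapsto\min_{a\in[k],\,e\in[m]}f^a(p^e),\qquad f^1,\dots,f^k\in F.$$
Thus $F_{k,1}$ is $k$-clustering under the loss $F$. The family $F_{k,m}$ is its version for items with $m$ alternatives.

**Theorem 5.1.** For every $F$ and all $k,m\ge1$,
$$\alpha^*(F_{k,m})=\alpha^*\big(F_{\min\{k,2\},\min\{m,2\}}\big),$$
and this value is either $\alpha^*(F)$ or $\infty$.

Since $(F_{k,1})^w=(F^w)_{k,1}$, two centers also determine the threshold for $k$-clustering coresets of size independent of $n$.

**Arbitrary data structures.** Fix a universe $U\subseteq X$ of at most $N$ items. An *$\alpha$-sketch* encodes each $P\subseteq U$ by a bit string. From this string, a decoder that knows $U$ must return a value in $[f(P),\alpha f(P)]$ for any given $f\in F$. Let $\mathrm{bits}_F(N,\alpha)$ be the least length that suffices for every such $U$.

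**Theorem 5.2.** If $\alpha<\sqrt{\alpha^*(F)}$, then $\mathrm{bits}_F(N,\alpha)=\Theta(N)$. If $\alpha>\sqrt{\alpha^*(F)}$, then $\mathrm{bits}_F(N,\alpha)=O(\log^4N)$.

Hence sublinear sketches exist at every accuracy if and only if logarithmic coresets do. Both theorems are proved in Appendix D.

## 6 Examples

The following claims are verified in Appendix E. The first three show that Theorem 4.3 is sharp.

**(i): The logarithm is needed.** The indicators of the rays $[\theta,\infty)\subseteq\mathbb R$ have $\mathrm{size}_F(n,\alpha)=\Theta(\log n)$ for every $\alpha>1$.

**(ii): Every threshold occurs.** The family of all functions $\mathbb N\to[1,b]$ has $\alpha^*=b^2$.

**(iii): The threshold must be excluded.** Let $F$ consist of the functions $1+(1+1/|A|)\mathbf 1_A$, for finite non-empty $A\subseteq\mathbb N$. Then $\mathrm{size}_F(n,4)=\Theta(\sqrt n)$.

**(iv): Expressions in distances.** Let an item be $m$ points $p^e\in\mathbb R^d$ and a model be $k$ points $c^a\in\mathbb R^d$. Let the loss be any fixed expression built by $\min$, $\max$ and $+$ from the numbers $\|p^e-c^a\|^z$, where $z>0$ is rational. Then the second case of Theorem 4.6 holds.

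This includes clustering of bounded-size objects under Chamfer distance or dynamic time warping. It also includes sets-$k$-means, for which Jubran et al. (2020) obtained size $O(\log^2n)$ in randomized $O(n\log n)$ time.

**(v): KL divergence.** For $2$-clustering of distributions on three outcomes under $\mathrm{KL}(p\|c)$, we have $\alpha^*=\infty$. Thus some restriction on the divergence, such as that of Lucic et al. (2016), is necessary.

**(vi): Pairs of lines.** Let an item be a pair of lines in the plane and a model be two points. Let the loss be the smallest of the four distances. Then $\alpha^*=\infty$. A polylogarithmic bound for sets of lines, as announced by Lotan et al. (2022), therefore requires further assumptions on the input.

## 7 Conclusions and Open Problems

Away from one value of the distortion, the coreset size of every loss is either at most logarithmic or linear. Stars and shattered sets are the only obstructions to the logarithmic bound.

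We did not optimize the dependence on parameters other than $n$, and specialized constructions are often much better in this respect. We do not know whether the alternative in Theorem 4.6 is decidable from a formula for $\ell$. We also do not know whether a semialgebraic loss can have coreset size that is unbounded but $o(\log n)$.

## References

- Aiyer, S., Mansour, Y., Moran, S., Shao, H., and Waknine, T. Scale-sensitive shattering: Learnability and evaluability at optimal scale. Preprint, 2026.
- Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- Brakensiek, J. and Guruswami, V. Redundancy is all you need. *STOC*, 2025.
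- Chazelle, B. and Matoušek, J. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 1996.
- Chen, K. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.
- Feldman, D. Introduction to core-sets: An updated survey. arXiv:2011.09384, 2020.
- Feldman, D. and Langberg, M. A unified framework for approximating and clustering data. *STOC*, 2011.
- Feldman, D. and Schulman, L. Data reduction for weighted and outlier-resistant clustering. *SODA*, 2012.
- Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Har-Peled, S. No coreset, no cry. *FSTTCS*, 2004.
- Jubran, I., Tukan, M., Maalouf, A., and Feldman, D. Sets clustering. *ICML*, 2020.
- Kane, D., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. *FOCS*, 2017.
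- Langberg, M. and Schulman, L. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.
- Lotan, S., Shayda, E., and Feldman, D. Coreset for line-sets clustering. *NeurIPS*, 2022.
- Lovett, S., Meka, R., and Wang, Y. Moonflowers and efficient code sparsification. arXiv:2605.08676, 2026.
- Lucic, M., Bachem, O., and Krause, A. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. *AISTATS*, 2016.
- Marom, Y. and Feldman, D. $k$-means clustering of lines for big data. *NeurIPS*, 2019.
- Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. On coresets for logistic regression. *NeurIPS*, 2018.
- Varadarajan, K. and Xiao, X. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

## A Samples

### A.1 Proof of Lemma 3.2

We repeat the argument of Alon et al. (2021). A pair $(f,r)$ defines a partial labeling of $Z$, equal to $1$ where $f>br$ and to $0$ where $f\le r$. For a class $G$ of partial labelings, let $\mathrm{sh}(G)$ count the subsets of $Z$ on which $G$ realizes every $0/1$ pattern. The full class has $\mathrm{sh}(G)\le(N+1)^D$.

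For $z\in Z$, let $G_0$ and $G_1$ be the subclasses that label $z$ by $0$ and by $1$. A set counted for either subclass avoids $z$ and is counted for $G$. If it is counted for both, then its union with $\{z\}$ is also counted for $G$. Hence $\mathrm{sh}(G)\ge\mathrm{sh}(G_0)+\mathrm{sh}(G_1)$.

Given a partial labeling $h$, scan $Z$ in a fixed order, starting with the full class $G$. At $z$, predict the label $y$ that maximizes $\mathrm{sh}(G_y)$, with a fixed rule for ties. If $h(z)=1-y$, record a mistake, output $1-y$, and replace $G$ by $G_{1-y}$. Otherwise output $y$.

The output extends $h$, and we let $H$ be its set of ones. The class $G$ always contains $h$, so $\mathrm{sh}(G)\ge1$. Each mistake at least halves $\mathrm{sh}(G)$, so there are at most $D\log(N+1)$ mistakes. Their positions determine $H$. This leaves at most $(N+1)^{D\log(N+1)}$ possibilities. ∎

### A.2 Proof of Lemma 3.3

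Let $S$ and $S'$ each consist of $q\ge2/\eta^2$ independent draws from $\mu$. Let $\mathcal H$ be the family of Lemma 3.2 for the set of all drawn items.

Suppose that $S$ violates Definition 3.1, and fix a violating pair $(f,r)$. By Chebyshev's inequality, with probability at least $1/2$ the sample $S'$ estimates the $\mu$-probability in the violated inequality to within $\eta/2$. In that event,
$$\Pr_{S'}[f>br]-\Pr_S[f>r]>\eta/2\qquad\text{or}\qquad\Pr_S[f>br]-\Pr_{S'}[f>r]>\eta/2 .$$
In both cases, the set $H\in\mathcal H$ for $(f,r)$ satisfies $|\Pr_S[H]-\Pr_{S'}[H]|>\eta/2$.

Now swap the $j$th elements of $S$ and $S'$ with probability $1/2$, independently for each $j$. This preserves both their joint distribution and $\mathcal H$. By Hoeffding's inequality and a union bound, $S$ fails with probability at most
$$4\cdot2^{D\log^2(2q+1)}e^{-q\eta^2/8}.$$
This is less than $1$ for some $q$ of the stated order.

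Finally,
$$\mathbb E_\mu f=\int_0^M\Pr_\mu[f>t]\,dt\le\int_0^M\big(\Pr_S[f>t/b]+\eta\big)\,dt\le b\,\mathbb E_Sf+\eta M.$$
The other inequality in (2) is symmetric. ∎

## B Proofs of the Main Theorems

### B.1 Proof of Lemma 4.1

Define the *depth* of $p$ in $R$ as
$$\min_{f\in F}\big|\{q\in R:Kf(q)\ge f(p)\}\big|.$$

**Lemma B.1.** For every real $j>0$, at most $2sj$ items of $R$ have depth at most $j$.

*Proof.* Depths are integers between $1$ and $|R|$, so we may assume that $j$ is an integer with $1\le j<|R|$. Let $W$ consist of the items of depth at most $j$, and let $f_p$ attain the depth of $p\in W$. Then $f_p(p)>0$, since otherwise the count would be $|R|$.

For distinct $p,q\in W$, draw an arc $p\to q$ if $Kf_p(q)\ge f_p(p)$. All out-degrees are at most $j-1$. Hence every non-empty induced subgraph has a vertex with at most $2j-2$ neighbors. Repeatedly choosing such a vertex and deleting it with its neighbors gives an independent set $I$ with $|I|\ge|W|/(2j-1)$.

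For distinct $p,q\in I$ we have $f_p(p)>Kf_p(q)$. Thus $I$ has no repeated item and is a $K$-star. It follows that $|I|\le s$. ∎

*Proof of Lemma 4.1.* On a finite set, $\{f\ge r\}$ is either the whole set or equal to $\{f>r'\}$ for some $r'>0$. Hence the probability in Line 4 is within $\gamma$ of the same probability over $R$. This has two consequences.

First, every item of depth greater than $3\gamma|R|$ enters $L$. By Lemma B.1, at most $6s\gamma|R|=|R|/2$ items remain.

Second, every item of $L$ has depth at least $\gamma|R|$. Fix $f$. For $t\in(0,n]$, let $\varphi(t)$ be the $\lceil t\rceil$th largest value of $f$ on $P$. Then $\varphi$ is non-increasing and $\int_0^n\varphi=f(P)$. Let $n_i$ be the size of $R$ at the start of iteration $i$. The depth bound gives $\max_{L_i}f\le K\varphi(\gamma n_i)$. Therefore
$$|L_i|\max_{L_i}f\le Kn_i\,\varphi(\gamma n_i)\le\frac{2K}{\gamma}\int_{\gamma n_i/2}^{\gamma n_i}\varphi(t)\,dt .$$
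These intervals do not overlap, because $n_{i+1}\le n_i/2$. Summing over $i$ proves (3). ∎

### B.2 Proof of Theorem 4.2

Let $E=\sum_{p\in S}v(p)f(p)$. Apply (2) to $L_i$ with $M=\max_{L_i}f$, multiply by $|L_i|$, and sum over $i$. By (3) and the choice of $\eta$,
$$f(P)\le bE+\varepsilon f(P)\qquad\text{and}\qquad E\le bf(P)+\varepsilon f(P).$$
These imply the stated inequalities. The size follows from Lemma 3.3 and $J\le1+\log n$. ∎

### B.3 Lower bounds

The first lemma is the standard argument against coresets, as in Har-Peled (2004). The second explains the square in Definition 2.2.

**Lemma B.2.** If $Z$ is a $2\alpha n$-star of $n$ items, then every $\alpha$-coreset of $Z$ contains all of $Z$.

*Proof.* Rescale the function that separates $z$ so that $f_z(z)=1$. Then $f_z<1/(2\alpha n)$ on the other items, so $1\le f_z(Z)\le2$. The upper bound in (1) gives $v(z)\le2\alpha$ for every $z\in S$. If some $z$ is missing from $S$, then $\sum_Svf_z\le(n-1)/n<f_z(Z)$. This contradicts (1). ∎

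**Lemma B.3.** If $Z$ is $b$-shattered and $|Z|=n$, then every $\alpha$-coreset of $Z$ has at least $\dfrac{b^2-\alpha}{b^2+\alpha b}\,n$ items.

*Proof.* Write $|S|=\delta n$ and $V=\sum_Sv$. Let $(f,r)$ separate $Z\setminus S$. By (1), $br(1-\delta)n\le f(Z)\le rV$. Hence $V\ge b(1-\delta)n$.

Let $(g,r')$ separate $A=\{p\in S:v(p)>\alpha\}$. Note that $\sum_A(v-\alpha)\ge\sum_S(v-\alpha)=V-\alpha\delta n$. By (1),
$$0\ge\sum_Svg-\alpha g(Z)\ge\sum_A(v-\alpha)g-\alpha\sum_{Z\setminus A}g\ge br'(V-\alpha\delta n)-\alpha nr'.$$
Substituting the bound on $V$ gives $\alpha\ge b^2-\delta(b^2+\alpha b)$. ∎

### B.4 Proof of Theorem 4.3

**(1):** If $\alpha^*(F)=\infty$, there are $K$-stars of every size for every $K$, and Lemma B.2 applies. Otherwise choose $b$ with $\sqrt\alpha<b<\beta(F)$. There are $b$-shattered sets of every size, and Lemma B.3 applies.

**(2):** Choose $b>\beta(F)$ and $\varepsilon>0$ such that $b^2(1+\varepsilon)/(1-\varepsilon)\le\alpha$. Apply Theorem 4.2 and multiply the weights by $b/(1-\varepsilon)$.

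**(3), bounded size:** Let $\alpha>\alpha^*(F^w)$, and choose $K,s\ge1$ with $\mathrm{star}_{F^w}(K)\le s$. Delete from $P$ the items on which every $f\in F$ vanishes. If none remain, the empty coreset suffices. Let $\sigma(p)>0$ be the sensitivity of $p$, and let $T=\sum_p\sigma(p)$. Let $\mu$ choose the weighted item $(p,1/\sigma(p))$ with probability $\sigma(p)/T$. Under $\mu$, the weighted version of any $f$ has mean $f(P)/T$ and maximum at most $f(P)$.

We claim that $T<2Ks(s+1)$. For each $p$, choose a multiple $f_p$ of a function in $F$ with $f_p(P)=1$ and $f_p(p)>\sigma(p)/2$. Draw $p_1,\dots,p_{s+1}$ independently from $\mu$. Then
$$\mathbb E\sum_{i\ne j}\frac{f_{p_i}(p_j)}{\sigma(p_j)}=\frac{s(s+1)}T .$$
If the claim fails, some outcome has all these terms at most $1/(2K)$. Each diagonal term $f_{p_i}(p_i)/\sigma(p_i)$ exceeds $1/2$. This is a $K$-star of size $s+1$ for $F^w$, a contradiction.

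Choose $b$ and $\varepsilon$ as in (2), now for $F^w$. Take a $(b,\eta)$-sample of $\mu$ with $\eta=\varepsilon/(2Ks(s+1))$. Its size is independent of $P$. By inequality (2) of Lemma 3.3, $T$ times the sample mean lies between $(1-\varepsilon)f(P)/b$ and $(1+\varepsilon)bf(P)$. Rescaling gives an $\alpha$-coreset.

**(3), unbounded size:** Let $\alpha<\alpha'<\alpha^*(F^w)$. By part (1), for every $t$ there is an input $\{(x_j,w_j)\}$ for $F^w$ with no $\alpha'$-coreset of size $t$. Choose $M$ so large that $\lceil Mw_j\rceil\le(\alpha'/\alpha)Mw_j$ for all $j$. Let $P$ contain $\lceil Mw_j\rceil$ copies of $x_j$.

Given an $\alpha$-coreset of $P$, divide the weight of each copy of $x_j$ by $Mw_j$. This gives an $\alpha'$-coreset of the weighted input with no more items. Hence $P$ needs more than $t$ items. ∎

### B.5 Proofs of Corollaries 4.4 and 4.5

For Corollary 4.4, put $K=2\alpha N$ and $b=\sqrt{(1+\varepsilon)\alpha}$. Lemma B.2 gives $\mathrm{star}_F(K)<N$. The fraction in Lemma B.3 equals $\varepsilon/(1+\varepsilon+b)\ge\varepsilon/(4\alpha)$, so $\dim_F(b)<N$. Apply Theorem 4.2 with $s=D=N$.

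For Corollary 4.5, suppose that $\alpha^*(F)<\infty$. By (3), each item of $L_i$ has sensitivity at most $24sK/|L_i|$. The total is therefore at most $24sK(1+\log n)$. Otherwise, take a $K$-star of size $n$. Each of its items has sensitivity at least $1/(1+n/K)$, and $K$ may be arbitrarily large. ∎

## C Linear Time Approximation Scheme

We use two known results.

**Fact C.1 (Basu et al., 2006).** Fix bounds on the degree and on the number of variables. The realizable sign vectors of $t$ real polynomials can be listed in $t^{O(1)}$ operations. For a first-order formula of length $t$ over the reals, one can eliminate quantifiers, decide satisfiability, and find an algebraic satisfying point in $t^{O(1)}$ operations.

**Fact C.2 (Chazelle & Matoušek, 1996).** Fix a range space whose traces on any $t$ points can be listed in $t^{O(1)}$ time. Given $n$ points and $\eta\in(0,1/2)$, one can deterministically find a subset of size $O(\eta^{-2}\log(1/\eta))$ that preserves the fraction of points in every range up to $\pm\eta$. This takes $n\cdot\eta^{-O(1)}$ time.

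### C.1 Proof of Theorem 4.6

If $\alpha^*(F)=\infty$, the first case holds by Theorem 4.3. Otherwise fix constants $K,s\ge1$ with $\mathrm{star}_F(K)\le s$.

The condition $\ell(p,\theta)>r$ is a fixed Boolean combination of polynomial inequalities. By Fact C.1, applied in the variables $(\theta,r)$, these ranges satisfy the hypothesis of Fact C.2. We use Fact C.2 to compute all samples in Algorithms 1 and 2, with $b=1$.

In Algorithm 1, the sample $Y$ then has constant size. For each $p$, the test in Line 4 is a sentence of constant length, which takes $O(1)$ operations by Fact C.1. So an iteration takes $O(|R|)$ time, and the total is $O(n)$ because $|R|$ halves.

Sampling the layers takes $n\cdot\varepsilon^{-O(1)}$ time and gives the stated size. The proof of the error bound in Theorem 4.2 applies to any $(1,\eta)$-samples. ∎

### C.2 Proof of Corollary 4.7

Compute the coreset above, and let $E(\theta)=\sum_{p\in S}v(p)\ell(p,\theta)$. Its weights are at least $1$ and sum to $n$. Let $G$ consist of the numbers $(1+\varepsilon)^{-j}$ for $0\le j\le\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil$.

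For $r\ge\max_{p\in S}\ell(p,\theta)$, let $g_p$ be the least $g\in G$ with $\ell(p,\theta)\le gr$. Define
$$\Phi(\theta,r)=r\sum_{p\in S}v(p)g_p .$$
Always $\Phi(\theta,r)\ge E(\theta)$. Also $g_pr\le(1+\varepsilon)\ell(p,\theta)+\varepsilon r/n$. For $r=\max_{p\in S}\ell(p,\theta)\le E(\theta)$, this gives $\Phi(\theta,r)\le(1+2\varepsilon)E(\theta)$.

The vector $(g_p)$ is determined by the signs of $O(\log^2n)$ bounded-degree polynomials in $(\theta,r)$. By Fact C.1, we can list its possible values and write a formula for $\Phi$ in $(\log n)^{O(1)}$ time. Within the same time bound, we can find a point at which $\Phi$ is at most $1+\varepsilon$ times its value at every other point.

Such a point exists. If the optimum is positive, then $\inf\Phi>0$. If it is zero, then $\Phi$ vanishes at an optimal $\theta$ with $r=0$.

The resulting $\theta$ has approximation ratio at most $(1+\varepsilon)^2(1+2\varepsilon)/(1-\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

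## D Clustering and Sketches

### D.1 Proof of Theorem 5.1

By repeating centers and coordinates, $F_{k',m'}$ embeds in $F_{k,m}$ whenever $k'\le k$ and $m'\le m$. Hence $\mathrm{star}$ and $\dim$ are non-decreasing in $k$ and $m$. We bound them in the other direction.

**Shattered sets.** Let $\dim_F(b)=D<\infty$, and suppose that $N$ tuples are $b$-shattered by $F_{k,m}$. Apply Lemma 3.2 to their at most $mN$ coordinates. Suppose that $f^1,\dots,f^k$ and $r$ separate a set $A$ of tuples, and let $H^a\in\mathcal H$ correspond to $(f^a,r)$. Then $A$ is exactly the set of tuples with all coordinates in $H^1\cap\dots\cap H^k$.

Thus $2^N\le|\mathcal H|^k$, so $N\le kD\log^2(mN+1)$. This bounds $N$, and therefore $\beta(F_{k,m})=\beta(F)$.

**Stars.** Consider a $K$-star of tuples $(p_i^e)_{e\in[m]}$, where tuple $i$ is separated by $(f_i^a)_{a\in[k]}$ and $r_i$. For $i\ne j$, choose $\chi(i,j)=(a,e)$ such that $f_i^a(p_j^e)\le r_i$. Color each pair $i<j$ by $(\chi(i,j),\chi(j,i))$.

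There are $(km)^2$ colors. By Ramsey's theorem, arbitrarily large stars contain arbitrarily large monochromatic subsets. Take such a subset, of color $((a,e),(a',e'))$. Keep only the centers $a,a'$ and the coordinates $e,e'$. Under model $i$, tuple $i$ still has loss greater than $Kr_i$, and every other tuple of the subset still has loss at most $r_i$. This is a $K$-star for $F_{\min\{k,2\},\min\{m,2\}}$.

So the two families in the theorem have the same $\beta$, and have finite star numbers for the same values of $K$. If such a $K$ exists, then $\mathrm{star}_F(K)<\infty$ too, and both thresholds equal $\beta(F)^2=\alpha^*(F)$. ∎

### D.2 Proof of Theorem 5.2

**Lower bound.** Clearly $N$ bits suffice. Two inputs with $f(P)>\alpha f(P')$ for some $f$ must have different encodings.

If $\alpha^*(F)=\infty$, let $U$ be an $\alpha N$-star of size $N$. For $z\in P\setminus P'$, the pair $(f,r)$ that separates $z$ gives $f(P)>\alpha Nr\ge\alpha f(P')$. So all $2^N$ encodings differ.

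Otherwise choose $b$ with $\alpha<b<\beta(F)$, and an integer $Q$ with $1-1/Q>\alpha/b$. Put $t=\lfloor N/Q\rfloor$, and identify a $b$-shattered set $U$ of size $tQ$ with $[t]\times[Q]$. By the Gilbert–Varshamov bound, there are $2^{\Omega(t)}$ words in $[Q]^t$ at pairwise Hamming distance at least $\alpha t/b$.

View each word $w$ as the input $\{(j,w_j):j\in[t]\}$. For two such inputs $P\neq P'$, let $(f,r)$ separate $P\setminus P'$ in $U$. Then $f(P)>\alpha tr\ge\alpha f(P')$. Hence $\Omega(N)$ bits are needed.

**Upper bound.** Choose $b$ with $\beta(F)<b<\alpha$. Let $\mathcal H$ be the family of Lemma 3.2 for $U$, so $\log|\mathcal H|=O(\log^2N)$. Put $\eta=\varepsilon/(24sK)$.

For each layer $L_i$ of $P$, store $|L_i|$ and a multiset $S_i$ from $L_i$ such that $|\Pr_{S_i}[H]-\Pr_{L_i}[H]|\le\eta$ for all $H\in\mathcal H$. By Hoeffding's inequality, $O(\log^2N)$ items per layer suffice. The total is $O(\log^4N)$ bits.

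Given $f$, the decoder chooses sets $H_r\in\mathcal H$ as in Lemma 3.2, piecewise constant in $r$. It defines
$$\tilde f(p)=\int_0^\infty\mathbf 1[p\in H_r]\,dr,\qquad\text{so that}\qquad f(p)/b\le\tilde f(p)\le f(p).$$
Since $H_r\cap L_i=\emptyset$ for $r\ge\max_{L_i}f$, we have $|\mathbb E_{S_i}\tilde f-\mathbb E_{L_i}\tilde f|\le\eta\max_{L_i}f$. By (3),
$$(1/b-\varepsilon)f(P)\le\sum_i|L_i|\,\mathbb E_{S_i}\tilde f\le(1+\varepsilon)f(P).$$
For small enough $\varepsilon$, the rescaled sum is a valid answer. ∎

## E Verification of the Examples

**(i):** Here $\mathrm{star}_F(1)=1$, so $\alpha^*=1$. For the lower bound, fix an integer $M>\alpha$ and take $M^i$ copies of $-i$, for $i=0,\dots,t$. A coreset must contain $0$. For $i\ge1$, the ray $[-i,\infty)$ contains more than $M$ times as many items as $[-i+1,\infty)$. Their estimates must differ, so the coreset contains a copy of $-i$. Its size is thus at least $t+1=\Omega(\log n)$.

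**(ii):** We have $\mathrm{star}_F(b)=1$, and every finite set is $b'$-shattered for $1\le b'<b$.

**(iii):** For the lower bound, take $n$ distinct items and a $4$-coreset $S$ of size $t<n$ and total weight $V$. Taking $A=P\setminus S$ gives $V\ge2(n-t)$. Taking $A=S$ gives $(2+1/t)V\le4(n+t+1)\le4n+8t$. Together these give $n-t\le6t^2$.

For the upper bound, let $t=\lceil\sqrt n\rceil$. We may assume that $P$ has more than $t$ distinct items. Let $\mu$ be the distribution of $P$, and let $T$ consist of its $t$ most frequent items. Then $\delta=\mu(T)\ge t/n\ge1/t$. Obtain $\nu$ from $\mu$ by spreading the mass outside $T$ uniformly over $T$.

No item changes its mass by more than $1/t$. Hence $|\mu(A)-\nu(A)|\le\min\{1-\delta,|A|/t\}$ for every $A$. It follows that $|\mathbb E_\mu f-\mathbb E_\nu f|\le1-\delta+1/t\le1$. Both means are at least $1$, so their ratio lies in $[1/2,2]$. Thus $2n\nu$ is a $4$-coreset.

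**(iv):** The loss is semialgebraic, so it suffices to bound the star number for some $K$. Replacing $+$ by $\max$ changes the loss by a bounded factor. This change, and then taking $z$th roots, affect only the value of $K$.

By distributivity, the loss is now a maximum of finitely many terms $\min_{(a,e)\in B}\|p^e-c^a\|$. Assign each item of a star to a term that attains its loss under its own separating model. The items assigned to one term form a star for that term. So it suffices to bound the $3$-stars of one term.

Order such a star so that $r_1\ge r_2\ge\cdots$. Color each pair $j<i$ by some $(a,e)\in B$ with $\|p_j^e-c_i^a\|\le r_i$. A monochromatic triangle $h<j<i$ would give
$$\|p_j^e-c_j^a\|\le\|p_j^e-c_i^a\|+\|c_i^a-p_h^e\|+\|p_h^e-c_j^a\|\le2r_i+r_j\le3r_j .$$
This contradicts the separation of item $j$. Ramsey's theorem now bounds the size of the star.

The last two examples use two opposite geometric progressions, as in Har-Peled (2004). In both, $N$ and $M\ge2$ are arbitrary and $i,j\in[N]$.

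**(v):** Let $p_j=(u_j,w_j,1-u_j-w_j)$, where $u_j=M^{j-N-2}$ and $w_j=M^{-j-1}$. Let $c_i$ have first coordinate $\exp(-M/u_i)$, with the remaining mass split equally. Let $c_i'$ have second coordinate $\exp(-M/w_i)$, again with the remaining mass split equally.

The entropy of $p_j$ lies in $[0,\ln3]$. So does the contribution of the two equal coordinates to each cross-entropy. Hence $\mathrm{KL}(p_j\|c_i)$ and $\mathrm{KL}(p_j\|c_i')$ are within $\ln3$ of $M^{1+j-i}$ and $M^{1+i-j}$, respectively. Under the centers $\{c_i,c_i'\}$, item $i$ has loss at least $M-\ln3$. Every other item has loss at most $1+\ln3$.

**(vi):** Item $j$ consists of two lines. The first passes through $(0,0)$ at angle $\arcsin M^{j-N-1}$ to the horizontal. The second passes through $(0,h)$ at angle $\arcsin M^{-j}$. Model $i$ consists of the points $(M^{N+1-i},0)$ and $(M^i,h)$.

The first point is at distance $M^{j-i}$ from the first line. The second point is at distance $M^{i-j}$ from the second line. For large $h$, the other two distances exceed $1$. So the loss of item $j$ under model $i$ is $M^{-|i-j|}$.

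In both (v) and (vi), taking $M$ large gives $K$-stars of every size for every $K$. ∎
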